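\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\graph}{\mathbf{G}}
\newcommand{\sdef}{\mathbf{def}}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\ext}{\mathop{\mathsf{extends}}}
\newcommand{\closed}{\mathop{\mathsf{closed}}}
\newcommand{\extra}{\mathop{\mathsf{extra}}}
\newcommand{\AND}{\mathbin{\mathsf{and}}}
\newcommand{\OR}{\mathbin{\mathsf{or}}}
\newcommand{\NOT}{\mathop{\mathsf{not}}}
\newcommand{\each}{\mathbin{;}}
\newcommand{\lab}[1]{\mathit{#1}}
\newcommand{\tr}[1]{\ulcorner #1\urcorner}

\begin{document}
\title{The Cost of Eliminating Inheritance from Shape Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine what the recently proposed inheritance mechanism adds to the Shape Expressions language (ShEx).
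We consider \emph{proper} schemas, in which unfolding $\ext$ terminates and leaves negation stratified.
Every proper schema has an equivalent schema without inheritance.
In the formal syntax of ShEx, which has no numeric cardinalities, the worst-case size of the smallest such schema is $2^{2^{2^{\Theta(n^2)}}}$ for an input of $n$ symbols.
Single inheritance attains this bound, and one parent with one child can already force doubly exponential size.
Proper schemas can be validated in time linear in the graph, with a factor that is triply exponential in the schema.
Under the exponential time hypothesis, every validator that is polynomial in the graph needs three exponentials, whereas one suffices without inheritance.
\keywords{RDF \and ShEx \and expressive power \and succinctness}
\end{abstract}

\section{Introduction}

Shape Expressions (ShEx) is a schema language for RDF that dates from 2014~\cite{PLS14}.
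A schema names a collection of shapes, each of which constrains the triples that leave a node.
Version 2.1 combines shapes with Boolean operators and recursion~\cite{BLP17}.

To support reuse in large collections of schemas, such as those of FHIR and Wikidata, Boneva et al.~\cite{Inh} added an inheritance mechanism intended for the next standard.
A child shape divides the triples of a node between itself and its ancestors, and each ancestor may place a \emph{restriction} on its share.
Their examples show that ShEx~2.1 can imitate simple cases of inheritance, and that restrictions are an obstacle.
They do not settle whether the mechanism adds expressive power.
The answer determines whether schemas with inheritance can be handed to tools written for ShEx~2.1, and at what price.

We answer this question for \emph{proper} schemas, in which unfolding $\ext$ terminates and leaves negation stratified.
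Some such condition is necessary, because there is an improper schema that is well-defined in the sense of~\cite{Inh} and has no inheritance-free equivalent.
We use the syntax of~\cite{Inh}, which has no numeric cardinalities.
Write $\exp_2(t)=2^{2^t}$ and $\exp_3(t)=2^{\exp_2(t)}$.
For proper schemas with $n$ symbols in which $\ext$ is nested to depth $d\ge1$, we prove the following.
\begin{itemize}
\item Inheritance can be eliminated with a result of size $\exp_3(O(nd))$, even in the presence of recursion, negation, abstract labels and multiple inheritance (Theorem~\ref{th:elim}).
\item This is optimal for every $d$ between a fixed constant and $n$, already for non-recursive schemas with single inheritance (Theorem~\ref{th:nested}). The worst case over all depths is therefore $\exp_3(\Theta(n^2))$.
\item If $\ext$ occurs only at the head of the definitions of extendable labels, the worst case is doubly exponential. One parent and one child suffice to reach two exponentials (Theorems~\ref{th:elim} and~\ref{th:single}).
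\item A graph $\graph$ can be validated in time $\exp_3(O(nd))\cdot|\graph|$. Under the exponential time hypothesis (ETH), no algorithm that is polynomial in $|\graph|$ avoids the three exponentials, whether or not it eliminates inheritance (Theorem~\ref{th:val}).
\end{itemize}

Sect.~\ref{sec:ex} explains the difficulty on an example, and Sect.~\ref{sec:syn} recalls the language.
Sect.~\ref{sec:elim} gives the translation, Sect.~\ref{sec:cost} the lower bounds, and Sect.~\ref{sec:val} the results on validation.
Sect.~\ref{sec:disc} discusses the assumptions, SHACL and related work.
The proofs are in the appendix.

\section{Motivating example and background}
\label{sec:ex}

Suppose that every person is either senior ($S$) or junior ($J$), and either internal ($I$) or external ($E$).
Some persons are qualified to chair ($C$).
With $m$ for the membership property, consider
\begin{align*}
\lab{Panel}&\to\ext\_\ \sh{(m@S\each m@J)^*}\AND\sh{(m@I\each m@E)^*}\\
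\lab{Committee}&\to\ext\lab{Panel}\ \sh{m@C}.
\end{align*}
A panel is balanced in two ways, and a committee is a panel plus a chair.
A first attempt at removing inheritance appends the chair to both conjuncts:
\[
\sh{(m@S\each m@J)^*\each m@C}\AND\sh{(m@I\each m@E)^*\each m@C}.
\]
This is wrong, because the conjuncts may choose different chairs.
Take a senior external member and a junior internal member, both qualified, and a senior internal member who is not.
Both conjuncts hold, but no choice of chair leaves a panel.

A correct translation introduces labels $\lab{SI},\lab{SE},\lab{JI},\lab{JE}$ for the four kinds of person and solves the two balance equations.
They say that $\#\lab{SI}=\#\lab{JE}$ and $\#\lab{SE}=\#\lab{JI}$, so a committee is described by
\[
\sh{((m@\lab{SI}\each m@\lab{JE})\mid(m@\lab{SE}\each m@\lab{JI}))^*\each m@C}.
\]
The general translation also classifies triples, counts them, and lists generators for the admissible counts.
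Its cost comes from the size of the generators.

\subsubsection{Background}
A graph $\graph$ is a finite set of triples $(o,p,o')$, with subject $o$, property $p$ and object $o'$.
The \emph{neighbourhood} of a node is the set of triples of which it is the subject.
Intervals $[a,b]$ consist of integers, and logarithms are binary.
For $U,V\subseteq\N^m$, the set $U+V^*$ consists of all sums of one element of $U$ and any number of elements of $V$.
A set of integers is \emph{periodic from $H$ on} if there is $q\ge1$ such that each $R\ge H$ belongs to it exactly when $R+q$ does.

\section{Syntax and semantics}
\label{sec:syn}

Shape expressions $u$, shapes $h$ and triple expressions $e$ are those of~\cite{Inh}:
\begin{align*}
u&::=h\ \big|\ \ext X\,h\ \big|\ c\ \big|\ u\OR u\ \big|\ u\AND u\ \big|\ \NOT u\\
h&::=[\closed]\,[\extra P]\,\sh e\\
e&::=\varepsilon\ \big|\ p@z\ \big|\ (e\mid e)\ \big|\ e\each e\ \big|\ e^*.
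\end{align*}
Here $c$ is a node constraint, that is, an arbitrary predicate on nodes.
The set $P$ is a finite set of properties, empty if absent, and $X$ is a set of extendable labels, written $\_$ if empty.
The \emph{triple constraint} $p@z$ contains a \emph{reference} to the label $z$.

A schema $\sch$ gives a definition $\sdef(z)$ to each of its labels.
A label is \emph{simple} or \emph{extendable}, and an extendable label may be \emph{abstract}.
The definition of an extendable label $x$ has the form $\ext X\,h\ [\AND u]$.
The labels in $X$ are its parents, the triple expression of $h$ is denoted $e_x$, and $u$ is its \emph{restriction}.
The parent relation is acyclic.
The ancestors $\lab{anc}(x)$ and the descendants of $x$ both include $x$, and $\lab{anc}(X)=\bigcup_{x\in X}\lab{anc}(x)$.
The \emph{size} of a schema is its number of symbols, where each occurrence of a label, property or node constraint counts as one.

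A \emph{typing} $\tau$ assigns a set of labels to each node.
A subset $M$ of the neighbourhood of a node $o$ satisfies expressions under $\tau$ as follows.
\begin{itemize}
\item It satisfies $\varepsilon$ if it is empty, and $p@z$ if it consists of one $p$-triple whose object has label $z$. The operator $\mid$ is a choice. The operators $;$ and $^*$ partition $M$ into two parts and into any number of parts, respectively.
\item Let $M^e$ consist of the triples of $M$ that satisfy some triple constraint of $e$. Then $M$ satisfies $[\closed][\extra P]\sh e$ if $M^e$ satisfies $e$ and every other triple whose property occurs in $e$ has its property in $P$. For a closed shape, every property in $M$ must moreover occur in $e$ or in $P$.
\item It satisfies $\ext X\,h$ if it has a partition $M'\uplus\biguplus_{x\in\lab{anc}(X)}M_x$ such that $M'$ satisfies $h$, each $M_x$ satisfies $e_x$, and the restriction of each $x$, if present, is satisfied by $\bigcup_{x'\in\lab{anc}(x)}M_{x'}$.
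\item Node constraints are evaluated on $o$, and Boolean operators are classical.
\end{itemize}
A node satisfies an expression if its neighbourhood does.

Let $J(z)$ be $\sdef(z)$ for simple $z$.
For extendable $z$, let it be the disjunction of the definitions of the non-abstract descendants of $z$.\footnote{This follows Sect.~2 of~\cite{Inh}. Def.~4 of that paper uses descendants only for abstract labels. All our proofs apply to both readings.}

\begin{definition}[proper schema]
The \emph{unfolding} of an expression is its syntax tree, in which every $\ext X\,h$ receives as further children the expression $e_x$ and the unfolded restriction of each $x\in\lab{anc}(X)$.
A reference in this tree is \emph{negative} if it lies below an odd number of $\NOT$, or if it occurs as $p@z$ in a shape with $p\in P$.
A schema is \emph{proper} if
\begin{itemize}
\item the unfoldings of all its definitions are finite, and
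\item its labels can be placed on strata $1,2,\dots$ so that references in the unfolding of $J(z)$ never go above the stratum of $z$, and negative ones go strictly below it.
\end{itemize}
Its \emph{depth} is the largest number of $\ext$ on a branch of these unfoldings.
\end{definition}

The depth is at most the size, since an occurrence that repeats on a branch makes the unfolding infinite.
A schema is \emph{unnested} if $\ext$ occurs only at the head of the definitions of extendable labels.
An unnested schema that is well-defined in the sense of~\cite{Inh} is proper, because the stratifications used there put parents and children on the same stratum.
An \emph{inheritance-free} schema is a proper schema without $\ext$, that is, a ShEx~2.1 schema in the present syntax.

Satisfaction inspects only the property of a triple and the labels of its object.
It thus also makes sense when each triple carries its own set of labels.

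\begin{lemma}\label{lem:mono}
In a proper schema, a set of triples that satisfies $J(z)$ still does so after labels from the stratum of $z$ are added to some of its triples.
\end{lemma}

The \emph{maximal typing} is built stratum by stratum, each time taking the largest assignment in which every node with label $z$ satisfies $J(z)$.
By Lemma~\ref{lem:mono} this is a greatest fixed point, so a node has label $z$ exactly when it satisfies $J(z)$.
We then say that it \emph{conforms} to $z$.
A schema \emph{expresses} the label $z$ of $\sch$ if it has a label to which, in every graph, the same nodes conform.
It is \emph{equivalent} to $\sch$ if it expresses every label of $\sch$.

\section{Eliminating inheritance}
\label{sec:elim}

\subsection{Counting triples}

Fix a proper schema of size $n\ge2$ and a stratum $i$.
Let $\Pi$ be the set of properties in the schema, which we may assume non-empty.
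Let $Z_{\le i}$ and $Z_{<i}$ be the sets of labels on strata up to $i$ and below $i$.

A triple is \emph{foreign} if its property is not in $\Pi$.
Every other triple has a \emph{kind} $(p,\Lambda)$, where $p$ is its property and $\Lambda\subseteq Z_{\le i}$ is the set of labels of its object.
There are $D\le n2^n$ kinds.
A \emph{context} $\kappa$ records which node constraints hold at the subject and whether a foreign triple is present.
Satisfaction depends only on the context and on the number of triples of each kind.
Hence an expression $u$ that occurs in the unfolding of $J(z)$, for $z$ on stratum $i$, defines sets $[u]_\kappa\subseteq\N^D$.

\begin{definition}[cells]
Let $A,B\ge1$ be integers.
Two vectors $v,w\in\N^m$ are in the same \emph{$(A,B)$-cell} if $v\equiv w\pmod B$ and, for every linear form $\lambda$ with coefficients in $[-A,A]$, the values $\lambda(v)$ and $\lambda(w)$ are equal, or both above $B$, or both below $-B$.
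A union of such cells is \emph{$(A,B)$-simple}.
\end{definition}

For fixed $A$ and $B$, simple sets are closed under Boolean operations.
They remain simple when $A$ is increased or $B$ is replaced by a multiple.

\begin{lemma}\label{lem:proj}
Let $m\ge2$ and $A'=(mA)^{4m}$.
The projection to $\N^D$ of an $(A,B)$-simple subset of $\N^D\times\N^m$ is $(A',B\cdot A'!)$-simple.
\end{lemma}

\begin{lemma}\label{lem:gen}
Let $K=3m(mA)^mB$.
Every $(A,B)$-cell of $\N^m$ has the form $U+V^*$ with $U,V\subseteq[0,K]^m$.
These pairs $(U,V)$ can be listed in time $K^{O(m)}$.
\end{lemma}

\begin{lemma}\label{lem:simple}
Let $m=(n+1)D$, and put
\[
A_0=n^{4n},\quad B_0=A_0!,\quad A_{j+1}=(mA_j)^{4m},\quad B_{j+1}=B_j\cdot A_{j+1}!.
\]
If the unfolding of $u$ has depth at most $j$, then $[u]_\kappa$ is $(A_j,B_j)$-simple.
\end{lemma}

The factorials never feed back into the coefficients $A_j$.
This is why the number of exponentials does not grow with the depth.

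\subsection{The inheritance-free schema}

The new schema has the old labels, now all simple, and the label $\lab{none}\to\NOT\sh\varepsilon$.
It also has a label $y_{i,\Lambda}$ for each stratum $i$ and each $\Lambda\subseteq Z_{\le i}$.
This label is meant for the nodes that have \emph{exactly} the labels of $\Lambda$ below stratum $i$, and \emph{at least} the labels of $\Lambda$ on stratum $i$.
Asking for exactness on stratum $i$ would put negation inside the recursion.

Let $z$ be on stratum $i$.
By Lemmas~\ref{lem:gen} and~\ref{lem:simple}, $[J(z)]_\kappa$ is a finite union of sets $U+V^*$.
Write a vector as a $;$-product with one factor $p@y_{i,\Lambda}$ for each unit of kind $(p,\Lambda)$, and write unions with $\mid$.
If $[J(z)]_\kappa$ is non-empty, this gives a triple expression.
Append a factor $(p@\lab{none})^*$ for each $p\in\Pi$, so that all properties of $\Pi$ occur, and call the result $e_{z,\kappa}$.

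The context $\kappa$ is recognised by a Boolean combination $\lab{test}_\kappa$ of node constraints and of the shape $\closed\extra\Pi\,\sh\varepsilon$.
With $\kappa$ ranging over the contexts for which $[J(z)]_\kappa\neq\emptyset$, the new definitions are
\[
z\to F(z):=\bigvee_\kappa\big(\lab{test}_\kappa\AND\sh{e_{z,\kappa}}\big),
\qquad
y_{i,\Lambda}\to\bigwedge_{z\in\Lambda}F(z)\ \AND\!\bigwedge_{z\in Z_{<i}\setminus\Lambda}\!\NOT F(z).
\]
An empty conjunction is $\sh\varepsilon$ and an empty disjunction is $\NOT\sh\varepsilon$.
The schema is stratified: put $y_{i,\Lambda}$ on stratum $i$ and $\lab{none}$ below all other labels.

\begin{theorem}\label{th:elim}
Every proper schema of size $n$ and depth $d\ge1$ has an equivalent inheritance-free schema of size $\exp_3(O(nd))$.
For unnested proper schemas, size $\exp_2(O(n\log n))$ suffices.
The translations can be computed within the same bounds on time.
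\end{theorem}

\section{The cost of elimination}
\label{sec:cost}

Throughout this section we use the label $\lab{any}\to\sh\varepsilon$ and abbreviate $p@\lab{any}$ to $p$.

\subsection{What inheritance-free schemas can count}

Fix $k\ge0$.
An \emph{index} is an element $i$ of $\{0,1\}^k$, and a \emph{letter} is a pair $(p,i)$ of a property and an index.
Given a vector $v$ over finitely many letters, a \emph{fan} with vector $v$ is a graph of the following form.
Its root has $v_{(p,i)}$ triples with property $p$ and an object of index $i$, and all these objects are distinct.
An object of index $i$ has one $b_j$-triple to a common sink for each $j$ with $i_j=1$.
There are no other triples.

\begin{lemma}\label{lem:ray}
Let $z$ be a label of an inheritance-free schema of size $n'$.
Let $w$ be a non-zero vector over $E$ letters, with entries at most $W$.
There are fans $\graph_R$ with vector $Rw$, for $R\ge1$, such that
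$\{R\mid\text{the root of }\graph_R\text{ conforms to }z\}$
is periodic from $(n'+W)^{O(E^2)}$ on.
\end{lemma}

For fixed $E$, this threshold is polynomial in $n'$, although the period need not be.
We therefore look for small schemas whose behaviour changes for the last time at a very large $R$.

\subsection{A single extension}

Consider the following equations over $\N$, where $1\le j\le k$ and $c_0=a_0=0$:
\begin{equation}\label{eq:sys}
q=y_j+y'_j,\qquad c_j=2c_{j-1}+\beta_j,\qquad a_j=2a_{j-1}+y_j,\qquad c_k=r+s+2.
\end{equation}
For each $j$, require that either $\beta_j=1$ and $y'_j=0$, or $\beta_j=0$ and $y_j=0$.
Then $a_k=c_kq$, and $a_k+r+1$ ranges over the numbers that $c_k$ does not divide.

Take one property for each side of each equation, and one for the sum $a_k+r+1$.
For an unknown $y$, let $\bar y$ be the $;$-product that contains each property as often as the coefficient of $y$ in the corresponding sum.
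Let $e$ be the $;$-product of
\begin{itemize}
\item $(\bar\beta_j\each\bar y_j^{\,*})\mid(\bar y'_j)^*$ for each $j$, and $\bar y^*$ for every other unknown $y$;
\item each property, as often as the constant term of its sum;
\item $(p\each p')^*$ for the two properties $p,p'$ of each equation.
\end{itemize}
Let $\omega$ be the $;$-product of all the properties, each taken once, and define
\[
\lab{Parent}\to\ext\_\ \sh{\omega\each\omega\each\omega\each\omega^*}\AND\NOT\sh e,
\qquad
\lab{Child}\to\ext\lab{Parent}\ \closed\sh{\omega^*}.
\]

\begin{theorem}\label{th:single}
This unnested proper schema has size $O(k)$.
Every inheritance-free schema that expresses $\lab{Child}$ has size $\exp_2(\Omega(k))$.
\end{theorem}

\subsection{Nested extensions}

We simulate a logic of arithmetic with tables.
Fix a finite supply of number variables $\xi,\eta,\dots$ and table variables $T,\dots$
Formulas are built from the atoms $\xi=\eta$, $\xi+\eta=\zeta$ and $T(\xi,\eta)$, each over distinct variables, using $\neg$, $\land$, $\exists\xi$ and $\exists T$.
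Given $R$ and $k$, numbers range over $[1,R]$, and tables range over the subsets of $[1,R]^2$ with at most $2^k$ elements.
Order, small constants and atoms with repeated variables are definable, and we use them freely.

Let $\varphi$ have $\ell$ distinct subformulas.
We use the properties $\lab{mark},t_0,\dots,t_\ell$, two properties $\xi,\xi^\circ$ for each number variable, and three properties $T_1,T_2,T^\circ$ for each table variable.
For a set $M$ of root triples of a fan, $\#p$ counts its $p$-triples and $\#(p,i)$ counts those of index $i$.

\begin{definition}[encoding]
The set $M$ \emph{encodes} an assignment $\alpha$ \emph{at height $g$} if
\begin{itemize}
\item $\#t_j=jR$ for all $j$, and $\#(\lab{mark},i)\ge1$ for all $i$;
\item for each $\xi$, we have $\#\xi^\circ\ge gR$ and $\alpha(\xi)=\#\xi-\#\xi^\circ$;
\item for each $T$, we have $\#(T_1,i),\#(T_2,i)\ge\#T^\circ\ge gR$ for all $i$, and $\alpha(T)$ consists of those pairs $(\#(T_1,i)-\#T^\circ,\ \#(T_2,i)-\#T^\circ)$ that lie in $[1,R]^2$.
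\end{itemize}
\end{definition}

Passing to a restriction can only remove triples.
Since values are stored as differences, a variable can nevertheless be overwritten many times, at the price of one unit of height each time.

Let $x_\top\to\ext\_\ \sh{(p_1\mid p_2\mid\cdots)^*}$, where the choice lists all the properties above.
For an expression $u$, introduce one label $x_u$ and an abbreviation:
\[
x_u\to\ext x_\top\,\sh\varepsilon\AND u,
\qquad
\Diamond_e\,u:=\ext x_u\ \closed\sh e.
\]
Thus $\Diamond_e u$ says that $u$ holds after deleting some set of triples that satisfies $e$.
In particular, $\Diamond_\varepsilon u$ is a name of constant size for $u$.
Open shapes compare the counts of distinct properties:
\begin{align*}
[p_1+\dots+p_a=q_1+\dots+q_b]&:=\sh{((p_1\mid\dots\mid p_a)\each(q_1\mid\dots\mid q_b))^*},\\
[p<q]&:=\sh{(p\each q)^*\each q\each q^*}.
\end{align*}

To read a row of a table, let $\lab{bit}_{j,1}\to\sh{b_j}$ and $\lab{bit}_{j,0}\to\NOT\sh{b_j}$.
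Let $Q$ consist of $\lab{mark}$ and all the properties $T_1,T_2$.
Let $f_{j,b}$ be the choice of $p@\lab{bit}_{j,b}$ over $p\in Q$.
With $f=(f_{1,0}^*\mid f_{1,1}^*)\each\cdots\each(f_{k,0}^*\mid f_{k,1}^*)$, put
\[
\lab{pick}(u):=\Diamond_\varepsilon\Diamond_f\Big(u\AND\bigwedge_{j=1}^k\big(\sh{f_{j,0}^*}\OR\sh{f_{j,1}^*}\big)\Big).
\]
The translation of a formula $\psi$ is $\tr\psi=\Diamond_\varepsilon u_\psi$, with $u_\psi$ given in Table~\ref{tab:tr}.

\begin{table}[t]
\caption{Translation of formulas, where $r$ is the quantifier rank of $\chi$.}
\label{tab:tr}
\centering
\begin{tabular}{l@{\quad}l}
\toprule
$\psi$&$u_\psi$\\
\midrule
$\xi=\eta$&$[\xi+\eta^\circ=\eta+\xi^\circ]$\\
$\xi+\eta=\zeta$&$[\xi+\eta+\zeta^\circ=\zeta+\xi^\circ+\eta^\circ]$\\
$T(\xi,\eta)$&$\lab{pick}([T_1+\xi^\circ=\xi+T^\circ]\AND[T_2+\eta^\circ=\eta+T^\circ])$\\
$\neg\chi$&$\NOT\tr\chi$\\
$\chi\land\chi'$&$\tr\chi\AND\tr{\chi'}$\\
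$\exists\xi\,\chi$&$\Diamond_{(\xi\mid\xi^\circ)^*}([\xi^\circ=t_r]\AND[t_r<\xi]\AND\NOT[t_{r+1}<\xi]\AND\tr\chi)$\\
$\exists T\,\chi$&$\Diamond_{(T_1\mid T_2\mid T^\circ)^*}([T^\circ=t_r]\AND\NOT\lab{pick}([T_1<T^\circ]\OR[T_2<T^\circ])\AND\tr\chi)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:sim}
The schema with the simple label $z\to\tr\varphi$ has size $O(\ell+k)$ and depth $O(\ell)$.
It is proper and non-recursive, and it uses only single inheritance.
If the neighbourhood of the root of a fan over the above properties encodes $\alpha$ at height $\ell$, then the root conforms to $z$ exactly when $\alpha$ satisfies $\varphi$.
\end{lemma}

The size is $O(\ell+k)$ and not $O(\ell k)$, because all quantifiers share the same few tables.
This is the source of the exponent $n^2$.

Next we define multiplication, by a recursion modelled on that of Fischer and Rabin~\cite{FR74}.
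Let $\lab{Mul}_0(a,y,z)$ be $(a=1\land z=y)\lor(a=2\land z=y+y)$.
Let $\lab{Mul}_{j+1}(a,y,z)$ say that there is a table $T$ containing $(a,z)$ in which every pair $(b,w)$ satisfies one of the following:
\begin{enumerate}
\item $(b,w)=(1,y)$;
\item $(b,w)$ is the sum of two pairs of $T$, not necessarily distinct;
\item $\lab{Mul}_j(c,b',b)$ and $\lab{Mul}_j(c,w',w)$ hold for some $c$ and some $(b',w')\in T$ with $b'<b$.
\end{enumerate}
A call such as $\lab{Mul}_j(c,b',b)$ is written $\exists a,y,z\,(a=c\land y=b'\land z=b\land\lab{Mul}_j(a,y,z))$.
Thus $\lab{Mul}_j$ has $O(j+1)$ distinct subformulas over a fixed supply of variables.

\begin{lemma}\label{lem:mul}
Let $k\ge2$.
There are finite sets $C_j\supseteq[1,\exp_2(j(k-2))]$, independent of $R$, such that for all $a,y,z\in[1,R]$, the formula $\lab{Mul}_j(a,y,z)$ holds exactly when $a\in C_j$ and $z=ay$.
\end{lemma}

A short sentence can now single out the least common multiple of $C_j$, and Lemma~\ref{lem:ray} gives the lower bound.

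\begin{theorem}\label{th:nested}
There are constants $c>0$ and $d_0$ with the following property.
For all $n\ge d\ge d_0$, some non-recursive proper schema with single inheritance, size at most $n$ and depth at most $d$ has a label that no inheritance-free schema of size below $\exp_3(cnd)$ expresses.
\end{theorem}

\begin{corollary}
For proper schemas of size at most $n$, the worst-case size of a smallest equivalent inheritance-free schema is $\exp_3(\Theta(n^2))$.
\end{corollary}

\section{Validation algorithm}
\label{sec:val}

The refinement algorithm of~\cite{BLP17,Inh} gives every node all labels of the current stratum, and then removes the labels that are not justified.
Evaluating $\ext$ from its definition requires a search through the partitions of a neighbourhood.
Lemma~\ref{lem:simple} makes this search unnecessary.
It is enough to maintain the count vector of each node and to look up its cell in a table computed from the schema alone.
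We assume a random access machine with logarithmic word size, graphs given by adjacency lists, and unit cost for node constraints.

\begin{theorem}\label{th:val}
Let $n$ be the size of the schema.
\begin{enumerate}
\item For proper schemas of depth $d\ge1$, the maximal typing of $\graph$ can be computed in time $\exp_3(O(nd))\cdot|\graph|$.
\item Under ETH, there is $c>0$ such that conformance cannot be decided in time $\exp_3(cn)\cdot|\graph|^{O(1)}$. This holds for non-recursive proper schemas with single inheritance and depth bounded by a fixed constant.
\item For inheritance-free schemas, time $2^{O(n\log n)}\cdot|\graph|^{O(1)}$ suffices.
\end{enumerate}
\end{theorem}

It is stated in~\cite{Inh} that inheritance leaves the complexity of validation unchanged.
Under ETH, this does not carry over to the setting in which the schema and the graph are measured separately.

\section{Discussion}
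\label{sec:disc}

\subsubsection{Comparison with the ShEx specification}
The specification allows cardinalities $e\{a,b\}$ with numbers in positional notation.
Expanding them costs at most one exponential.
Against schemas that use them, Theorem~\ref{th:nested} therefore still gives a lower bound of $\exp_2(\Omega(nd))$.
Theorem~\ref{th:val}(2) does not depend on any target syntax.
Like~\cite{Inh}, we do not treat inverse triple constraints.

\subsubsection{The need for proper schemas}
The extension hierarchy of~\cite{Inh} ignores occurrences of $\ext$ inside restrictions.
The following schema is therefore well-defined there, although it is not proper:
\begin{align*}
x_1&\to\ext\_\ \sh{(a\each a\each b)^*}\AND(\sh{a\each a\each b}\OR\ext x_2\,\closed\sh{a\each a^*})\\
x_2&\to\ext\_\ \sh{(a\each b\each b)^*}\AND\ext x_1\,\closed\sh{b\each b^*}.
\end{align*}
Its evaluation terminates, as each nested call removes a triple.
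The counts $(2R,R)$ satisfy $x_1$ exactly when $R=1$ or $(R/2,R)$ satisfies $x_2$.
The latter holds exactly when $(R/2,R/4)$ satisfies $x_1$.
The accepted values of $R$ are thus the powers of $4$, and by Lemma~\ref{lem:ray} no inheritance-free schema expresses $x_1$.
For inheritance to be an abbreviation, a standard must exclude cycles of this sort.

\subsubsection{Inheritance in SHACL?}
This question is raised in~\cite{Inh}.
Suppose that the mechanism is transferred to SHACL by letting the first step of a path in a restriction use only the triples given to that restriction.
Take three parents, each accepting any set of $p$-triples for which the values of $p$ are disjoint from those of the path $p/e$.
Let a closed child extend all three and take no triples itself.
A node with a $p$-triple to each vertex of an $e$-graph then conforms exactly when that graph is 3-colourable.
Validation against a fixed stratified SHACL schema is polynomial under both fixed-point semantics~\cite{Rec26}.
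With this reading, the analogue of Theorem~\ref{th:elim} fails for every size bound unless $\mathrm P=\mathrm{NP}$.

\subsubsection{Limitations}
We do not know whether three exponentials in size are needed when the target has numeric cardinalities.
For unnested schemas, the top exponents of our bounds differ by a factor of $\log n$.
For validation, the bounds match at constant depth, while at unbounded depth the top exponent lies between $n$ and $n^2$.
The hard schemas are artificial and use negation in restrictions.

\subsubsection{Related work}
Presburger arithmetic has been used for validation and containment of ShEx without inheritance~\cite{Sta15,SW19}, and the complexity of validation with Boolean operators is settled in~\cite{Rec26}.
We know of no published bounds for eliminating inheritance.

Splitting a neighbourhood is the composition operator of spatial logics on trees.
Its translation into counting constraints appears in~\cite{DLM04,BTT05}, and~\cite{BDFM20} shows that modal logic with composition is as expressive as graded modal logic.
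The qualitative part of Theorem~\ref{th:elim} follows this line, adding shared ancestors and stratified recursion on graphs.
The improper example is a commutative conjunctive grammar, and such grammars are known to define non-periodic sets~\cite{Jez08}.

Lemma~\ref{lem:proj} is a form of block quantifier elimination~\cite{RL78,Wei90}, and its proof by proximity follows the idea of~\cite{HKMMZ24}.
Lemma~\ref{lem:gen} is classical~\cite{GS78}.
The use of least common multiples comes from~\cite{FR74,Haa14}, and encodings of arithmetic in commutative expressions appear in~\cite{HH16}.
Storing an instance in the multiplicities of a few types is familiar from lower bounds for model checking~\cite{Lam12}.
The main new ingredient is Lemma~\ref{lem:sim}, which obtains reusable tables of exponential length from deletion alone.

\subsubsection{Conclusions}
For proper schemas, inheritance is an abbreviation.
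It can save three exponentials in size, and no more.
Validation remains linear in the data, but under ETH a validator that is polynomial in the data pays three exponentials in the schema in the worst case.
Allowing $\ext$ only at the head of the definitions of extendable labels keeps the full expressive power and removes one exponential from the translation.

\appendix
\section*{Appendix}

\subsubsection{Lemma~\ref{lem:mono}}
We show by induction on the unfolding that adding the labels preserves truth below an even number of $\NOT$, and falsity below an odd number.
Shapes and triple expressions in odd position refer only to lower strata, so they do not change.
Triple expressions in even position are monotone.

Consider a satisfied shape in even position.
The set $M^e$ does not change: triple constraints with a property in $P$ refer to lower strata, and all triples with another property of $e$ are already in $M^e$.
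So the shape remains satisfied.
Finally, $\AND$, $\OR$ and $\ext$ are monotone in their children, and $\NOT$ exchanges the two claims.
\qed

\subsubsection{Lemma~\ref{lem:proj}}
We use the proximity theorem of Cook, Gerards, Schrijver and Tardos~\cite{CGST86}, with zero objective.
Let $C$ be an integer matrix with $m$ columns whose subdeterminants are at most $\Delta$ in absolute value.
The theorem says that if $Cy\le b$ has an integer solution, then every real solution is within $m\Delta$ of an integer solution in the maximum norm.

Let $(v,y_0)$ belong to the given set.
Its cell is defined by congruences modulo $B$ and a system $Cy\le C'v+c$ that includes $y\ge0$.
In absolute value, the entries of $C,C'$ are at most $A$, and those of $c$ are at most $B+1\le2B$.
Take $\Delta=(mA)^m$.
For our fixed $v$, the polyhedron of real solutions has a vertex $y^*$.
By Cramer's rule, $\delta y^*=Gv+f$ with an integer $1\le\delta\le\Delta$, an integer matrix $G$ with entries bounded by $m\Delta A$, and $\|f\|_\infty\le2m\Delta B$.

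Substitute $y=y_0+By'$ and apply the proximity theorem to $y'$.
This gives a point $(v,y)$ of the cell with $\|y-y^*\|_\infty\le m\Delta B$.
Hence $\delta y=Gv+g$ for an integer vector $g$ with $\|g\|_\infty\le3m\Delta^2B$.

Put $B'=B\cdot A'!$, let $w$ be in the $(A',B')$-cell of $v$, and let $y_w=(Gw+g)/\delta$.
As $\delta B$ divides $B'$, the vector $y_w$ is integral and congruent to $y$ modulo $B$.
For a form $\lambda=(\lambda_1,\lambda_2)$ with coefficients in $[-A,A]$, we have
\[
\delta\lambda(v,y)=\mu(v)+\gamma,\qquad\delta\lambda(w,y_w)=\mu(w)+\gamma,
\]
where $\mu=\delta\lambda_1+\lambda_2G$ and $\gamma=\lambda_2g$.
The coefficients of $\mu$ are bounded by $2\Delta(mA)^2\le A'$.
Also $|\gamma|+\delta B\le4m^2A\Delta^2B\le A'B\le B'$.
So the two values of $\lambda$ are equal, or both above $B$, or both below $-B$.
In particular $y_w\ge0$, and $(w,y_w)$ is in the cell of $(v,y)$.
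Thus $w$ is in the projection.
\qed

\subsubsection{Lemma~\ref{lem:gen}}
A cell is the intersection of a residue class modulo $B$ with a polyhedron in the non-negative orthant.
Let $\Delta=(mA)^m$.
By Cramer's rule, the vertices of the polyhedron have entries at most $2m\Delta B$, and its recession cone is generated by vectors in $[0,\Delta]^m$.
Let $U$ be the part of the cell in $[0,K]^m$.
Let $V$ consist of the vectors of the cone in $[0,K]^m$ whose entries are multiples of $B$.
Then $U+V^*$ is contained in the cell.

Conversely, by Carath\'eodory's theorem a point of the cell is $q+\sum_{j=1}^m\theta_jBg_j$, where $q$ is a convex combination of vertices, the $g_j$ are generators or zero, and $\theta_j\ge0$.
Subtracting $\sum_j\lfloor\theta_j\rfloor Bg_j$ leaves a point of the cell with entries at most $3m\Delta B=K$.

To list the pairs $(U,V)$, evaluate all $(2A+1)^m$ forms on all of $[0,K]^m$.
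\qed

\subsubsection{Lemma~\ref{lem:simple}}
For a triple expression $e$, take an unknown $y_f\in\N$ for each occurrence $f$ of a sub-expression, and require
\[
y_e=1,\qquad y_{f\mid f'}=y_f+y_{f'},\qquad y_{f;f'}=y_f=y_{f'},\qquad y_{f^*}=0\Rightarrow y_f=0.
\]
View $e$ as a regular expression over its occurrences $t$ of triple constraints.
By induction on $f$, the solutions of the conditions at and below $f$ give exactly the multiplicities $(y_t)$ in a concatenation of $y_f$ words of $f$.

By Hall's theorem, triples with count vector $v$ can be distributed so that each $t$ receives $y_t$ triples that satisfy it exactly when $\sum_ty_t=\sum_av_a$ and, for every set $\Theta$ of occurrences,
\[
\sum_{t\in\Theta}y_t\le\sum\{v_a\mid\text{kind $a$ satisfies some $t\in\Theta$}\}.
\]
All these conditions together define a $(1,1)$-simple set with at most $n$ unknowns besides $v$.
By Lemma~\ref{lem:proj}, the count vectors that satisfy $e$ form an $(A_0,B_0)$-simple set.
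A shape applies this test after setting some fixed coordinates to zero, requires some other coordinates to vanish, and may inspect the context.
It is therefore $(A_0,B_0)$-simple too.
Node constraints are decided by the context, and Boolean operators preserve simplicity.

Now let $\ext X\,h$ have depth at most $j+1$.
Foreign triples satisfy no $e_x$, so they all go to $h$.
Let $\kappa'$ be $\kappa$ without foreign triples.
Then $[\ext X\,h]_\kappa$ is the projection to $v$ of the set $\Omega$ of tuples $(v,v',(v_x)_x)$ such that, for all $x\in\lab{anc}(X)$,
\[
v=v'+\sum_xv_x,\quad v'\in[h]_\kappa,\quad v_x\in[e_x]_{\kappa'},\quad
\sum_{x'\in\lab{anc}(x)}v_{x'}\in[\text{restriction of }x]_{\kappa'}.
\]
The last condition is omitted when $x$ has no restriction.
Applying a linear form to a sum of distinct blocks does not enlarge its coefficients.
So $\Omega$ is $(A_j,B_j)$-simple by induction.
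It has at most $m$ coordinates besides $v$, and Lemma~\ref{lem:proj} concludes.
\qed

\subsubsection{Theorem~\ref{th:elim}}
\emph{Correctness.}
Let $\tau$ and $\tau'$ be the maximal typings of a graph by the old and the new schema.
Assume that they agree on $Z_{<i}$.
For $z\in Z_{<i}$, a node then satisfies $F(z)$ under $\tau'$ exactly when it has label $z$ in $\tau$.

Let $\rho$ be any typing by $Z_{\le i}$ that agrees with $\tau$ on $Z_{<i}$.
Let $\hat\rho$ give the label $y_{i,\Lambda}$ to the nodes $o$ such that $\Lambda\subseteq\rho(o)$ and the two sets agree on $Z_{<i}$.
We claim that, for $z$ on stratum $i$,
\begin{equation}\label{eq:key}
o\text{ satisfies }F(z)\text{ under }\hat\rho\iff o\text{ satisfies }J(z)\text{ under }\rho.
\end{equation}
The left side says that the non-foreign triples of $o$ can be given kinds whose count vector lies in $[J(z)]_\kappa$, where $\kappa$ is the context of $o$.
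Each given kind is the true kind, except that labels of stratum $i$ may be missing.
Lemma~\ref{lem:mono} thus gives $\Rightarrow$, and choosing the true kinds gives $\Leftarrow$.

First take for $\rho$ the restriction of $\tau$.
Extend the lower strata of $\tau'$ by the labels that $\rho$ and $\hat\rho$ assign on stratum $i$.
By~\eqref{eq:key}, each of them satisfies its new definition.
By maximality, $\tau'$ contains them.

Next let $\rho$ give a label $z$ of stratum $i$ to the nodes that satisfy $F(z)$ under $\tau'$, that is, to the nodes that have it in $\tau'$.
By the definition of $y_{i,\Lambda}$, a node that has this label in $\tau'$ also has it in $\hat\rho$.
As $F(z)$ is monotone in these labels, every node with label $z$ in $\rho$ satisfies $F(z)$ under $\hat\rho$.
By~\eqref{eq:key}, it satisfies $J(z)$ under $\rho$.
By maximality, $\tau$ contains $\rho$.
So $\tau$ and $\tau'$ agree on $Z_{\le i}$.

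\smallskip\noindent\emph{Size.}
In Lemma~\ref{lem:simple} we have $m=2^{O(n)}$ and $\log(mA_{j+1})\le5m\log(mA_j)$.
Hence $A_d=\exp_2(O(nd))$ and $B_d=\exp_3(O(nd))$.
The bound $K$ of Lemma~\ref{lem:gen} in dimension $D$ is therefore $\exp_3(O(nd))$, and so is the size $K^{O(D)}$ of $e_{z,\kappa}$.
There are only $2^{O(n)}$ contexts and new labels.

In an unnested schema, the restrictions and the definitions of simple labels have depth $0$.
So $[J(z)]_\kappa$ is a union of at most $n$ projections of $(A_0,B_0)$-simple sets of dimension at most $D+m$.
For an extendable $z$, these are the sets $\Omega$ of its non-abstract descendants, each intersected with the descendant's own restriction on $v$.
Apply Lemma~\ref{lem:gen} to these sets and project $U$ and $V$.
Now $K$ and $K^{O(D+m)}$ are $\exp_2(O(n\log n))$.

\smallskip\noindent\emph{Time.}
Every cell has a point with entries at most $K$, so it suffices to decide membership for such points.
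Do this bottom-up for all sub-expressions and contexts, trying all decompositions of each vector.
This takes time $K^{O(nD)}$, which is within the stated bounds.
\qed

\subsubsection{Lemma~\ref{lem:ray}}
Choose all nodes of the fans from an infinite set of IRIs on which every node constraint of the schema is constant.
The labels of a node depend only on the part of the graph reachable from it.
So the labels of an object depend only on its index.
The root conforms to $z$ exactly when it satisfies $\sdef(z)$, a Boolean combination of constants and shapes.
Boolean operations preserve periodicity from a given point on, so it suffices to treat one shape.

The set of letters present in $\graph_R$ does not depend on $R$.
So the shape either always fails, or holds exactly when $Rw'$ satisfies its triple expression, where $w'$ is $w$ with some fixed entries set to zero.
The vectors that satisfy the triple expression are the letter counts of the words accepted by a finite automaton with at most $n'$ states.
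An accepting run can be shortened to length at most $n'^2$ by removing simple cycles while keeping the first visit to each state.
Conversely, cycles through visited states can be inserted freely.
These vectors therefore form a finite union of sets $\{b\}+V^*$, where the entries of $b$ are at most $n'^2$ and $V\subseteq[0,n']^E$.

We have $Rw'\in\{b\}+V^*$ exactly when the homogeneous system
$Rw'=\theta b+\sum_{v\in V}\theta_vv$
has a solution in $\N$ with $\theta=1$.
Pottier~\cite{Pot91} shows that if a homogeneous system has $E$ equations, and the absolute values of the coefficients in each sum to at most $s$, then its solutions in $\N$ are sums of solutions with entries at most $H=(1+s)^E$.
Here $s\le W+n'^2+n'(n'+1)^E$, so $H=(n'+W)^{O(E^2)}$.

In a solution with $\theta=1$, one summand has $\theta=1$ and the others have $\theta=0$.
The admissible $R$ thus form a finite union of sets $\{R_0\}+\Gamma^*$ with $R_0\le H$ and $\Gamma\subseteq[1,H]$.
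If $\Gamma$ is non-empty, the elements of $\Gamma^*$ from $H^2$ on are exactly the multiples of $\gcd\Gamma$.
So the union is periodic from $H^2+H+1$ on.
\qed

\subsubsection{Theorem~\ref{th:single}}
The coefficients in~\eqref{eq:sys} sum to $O(k)$, which gives the size.
Let $k\ge3$, and take a fan with empty indices and $R$ triples of each property.
The factor $(p\each p')^*$ pads both sides of an equation by the same amount.
So the root satisfies $\sh e$ exactly when~\eqref{eq:sys} and the side conditions have a solution with $R=a_k+r+1$ and all sides at most $R$.
In a solution with $R=a_k+r+1$ we have $q,a_j\le R$ and $c_j\le c_k$.
Hence $\sh e$ holds exactly when some $c$ with $2\le c\le\min(R,2^k-1)$ does not divide $R$.

For $3\le R\le2^k$, the number $c=R-1$ is such a witness.
So for $R\ge3$, the shape $\sh e$ fails exactly when $R$ is a multiple of $L=\mathrm{lcm}(1,\dots,2^k-1)$.
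Thus the root conforms to $\lab{Child}$ exactly when $R\ge L$.
If a schema of size $n'$ expresses $\lab{Child}$, Lemma~\ref{lem:ray} gives $L\le(n'+1)^{O(k^2)}$.
Since $\mathrm{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$~\cite{Nai82}, we obtain $\log n'=\Omega(2^k/k^2)$.
\qed

\subsubsection{Lemma~\ref{lem:sim}}
The supply of variables is fixed, so $\lab{pick}$ is applied to a bounded number of distinct expressions.
Each contributes $O(k)$ symbols once.
The bit labels contribute $O(k)$ symbols, $x_\top$ contributes $O(\ell)$, and each subformula contributes $O(1)$ to both size and depth.
The only parent is $x_\top$, and all references are to $\lab{any}$ and the bit labels.
So the schema is proper and non-recursive, and it is also well-defined in the sense of~\cite{Inh}.

A set satisfies $f$ exactly when, for some index $i$, it consists of $Q$-triples with indices other than $i$.
After deleting it, a $\lab{mark}$-triple of index $i$ remains.
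The conjunction in $\lab{pick}$ says that all remaining $Q$-triples have the same index, which must then be $i$.
So $\lab{pick}(u)$ holds exactly when, for some $i$, the expression $u$ holds after deleting precisely the $Q$-triples with indices other than $i$.

We show by induction on $\psi$ that if $M$ encodes $\alpha$ at a height $g$ that is at least the quantifier rank of $\psi$, then $M$ satisfies $\tr\psi$ exactly when $\alpha$ satisfies $\psi$.
The atoms follow from the definition of encodings and the description of $\lab{pick}$.
The connectives are immediate.

Let $\psi=\exists\xi\,\chi$, so that $g\ge r+1$.
The three tests force $\#\xi^\circ=rR$ and $rR<\#\xi\le(r+1)R$.
A deletion that passes them thus leaves an encoding at height $r$ of some $\alpha[\xi\mapsto a]$ with $a\in[1,R]$.
Every such $a$ can be obtained, because both counts were at least $(r+1)R$.

Let $\psi=\exists T\,\chi$.
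The tests force $\#T^\circ=rR$ and $\#(T_1,i),\#(T_2,i)\ge rR$ for all $i$.
A deletion that passes them leaves an encoding at height $r$ of $\alpha$ with $T$ replaced by some table.
Every table can be obtained, because all these counts were at least $(r+1)R$, and unused rows can be set to $(0,0)$.

In both cases the induction hypothesis concludes.
Finally, the quantifier rank of $\varphi$ is at most $\ell$.
\qed

\subsubsection{Lemma~\ref{lem:mul}}
Let $C_0=\{1,2\}$.
Given $C_j$, call a set of at most $2^k$ positive integers a \emph{derivation} if each of its elements is $1$, a sum of two elements, or the product of a smaller element with a member of $C_j$.
Let $C_{j+1}$ be the union of all derivations.
It is finite, because each element of a derivation other than $1$ is at most $\max C_j$ times the next smaller one.

Suppose that $T$ witnesses $\lab{Mul}_{j+1}(a,y,z)$.
By the claim for $j$ and induction on $b$, every $(b,w)\in T$ has $w=by$.
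The first components form a derivation, so $a\in C_{j+1}$ and $z=ay$.
Conversely, let $a\in C_{j+1}$ and $z=ay\le R$.
Take a derivation containing $a$ and discard its elements above $a$.
The pairs $(b,by)$ for the remaining $b$ form a witnessing table, and all numbers involved are at most $R$.

Now suppose that $[1,N]\subseteq C_j$ with $N\ge2$, and put $t=2^{k-2}$.
Every $a\le N^t$ can be written in base $N$ with at most $t$ digits from $[1,N]$.
The number $1$, the digits, and the intermediate values of Horner's rule form a derivation of $a$ with at most $1+3t\le2^k$ elements.
So $[1,N^t]\subseteq C_{j+1}$.
By induction, $C_j$ contains every positive integer up to $2^{t^j}=\exp_2(j(k-2))$.
\qed

\subsubsection{Theorem~\ref{th:nested}}
Let $1\le j\le k$, and let $\lab{Div}(x)$ be
\[
\forall a\,\big(\exists y,z\,\lab{Mul}_j(a,y,z)\to\exists y,z\,(z=x\land\lab{Mul}_j(a,y,z))\big).
\]
Let $\varphi$ say that $\lab{Div}$ holds for the largest number and for no other.
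It has $\ell=O(j)$ distinct subformulas.
Put $L=\mathrm{lcm}\,C_j$.
For $R\ge\max C_j$, Lemma~\ref{lem:mul} shows that $\lab{Div}(x)$ means that $L$ divides $x$.
So the set of all $R$ for which $\varphi$ holds is finite, and its largest element is $L$.

Define a vector $w$ as follows.
It has entry $h$ for $t_h$, entry $\ell+1$ for each $\xi$, and entry $\ell$ for each $\xi^\circ$ and $T^\circ$, all at index $0\cdots0$.
At every index, it has entry $\ell$ for each $T_1$ and $T_2$, and entry $1$ for $\lab{mark}$.
For every $R$, a fan with vector $Rw$ encodes an assignment at height $\ell$.
Here $E=2^{O(k)}$ and $W=O(k)$.

Suppose that an inheritance-free schema of size $n'$ expresses the label of Lemma~\ref{lem:sim}.
A finite set that is periodic from $H$ on has no element $\ge H$.
With $N=\exp_2(j(k-2))$, Lemma~\ref{lem:ray} and~\cite{Nai82} give, for large $k$,
\[
2^N\le L\le(n'+W)^{2^{O(k)}}.
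\]
Since $N\ge\exp_2(k-2)$, it follows for large $k$ that $n'\ge2^{\sqrt N}=\exp_3(j(k-2)-1)$.
The schema has size $O(k)$ and depth $O(j)$.
Take $k=\lfloor n/\gamma\rfloor$ and $j=\lfloor d/\gamma\rfloor$ for a large constant $\gamma$, and then $d_0$ large enough.
\qed

\subsubsection{Theorem~\ref{th:val}}
(1) For each stratum, compute as in Theorem~\ref{th:elim} a representative of each $(A_d,B_d)$-cell and its membership in every $[J(z)]_\kappa$.
Run the refinement while storing the context and the count vector of each node.
Test every node once.
Whenever a node loses a label, update the vector of the subject of each incoming triple, and test that subject again.
Each triple causes at most $n$ updates.
A test compares one vector with the representatives, in $\exp_3(O(nd))$ word operations.
By Lemma~\ref{lem:mono}, the result is the maximal typing.

\smallskip\noindent(2)
Under ETH, 3-colourability of a graph with $N$ vertices and edges in total cannot be decided in time $2^{o(N)}$~\cite{IPZ01}.
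For large $N$, name the vertices and edges by distinct odd primes up to $N^2$, giving the edges the larger ones.
Let $k=\lceil2\log\log N\rceil+2$, so that $[1,N^2]\subseteq C_1$.
Divide the primes into at most $2^k$ blocks of at most $\lceil N/2^k\rceil$ elements, and put
\[
R=2N^{2\lceil N/2^k\rceil}=2^{O(N/\log N)}.
\]

Let $f$ be a function on some of these primes, with $f(p)\in[1,p]$.
Code it by a table with one pair $(s,x)$ for each block that meets its domain.
Here $s$ is the product of the primes of the block that lie in the domain, and $x\in[s+1,2s]$ satisfies $x\equiv f(p)\pmod p$ for each of them.
Write $p\mid s$ for $\exists y\,\lab{Mul}_1(p,y,s)$, and let $\lab{Val}_T(p,r)$ be
\[
p>1\ \land\ r\le p\ \land\ \neg\exists c\,(1<c<p\land c\mid p)\ \land\ \exists s,x\,\big(T(s,x)\land p\mid s\land p\mid(x-r)\big).
\]
If $T$ codes $f$, all prime factors of its first components lie in $C_1$.
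So $\lab{Val}_T(p,r)$ holds exactly when $f(p)$ is defined and equals $r$.

Let $T$ and $T'$ code the functions that give the two endpoints of an edge.
Let $\varphi$ say that there is a table $T''$ with the following property.
Whenever $\lab{Val}_T(p,q)$ and $\lab{Val}_{T'}(p,q')$ hold, the sets
$\{r\le3\mid\lab{Val}_{T''}(q,r)\}$ and $\{r\le3\mid\lab{Val}_{T''}(q',r)\}$
are non-empty and disjoint.
Any such $T''$ yields a 3-colouring, and the code of a 3-colouring is such a table.

The formula $\varphi$ is fixed.
Lemma~\ref{lem:sim} thus gives a schema of constant depth and size $n=O(\log\log N)$.
A fan encoding $T$ and $T'$ has $O(k2^kR)$ triples, and both the schema and the fan can be built in time $2^{o(N)}$.
For a small enough $c>0$, we have $\exp_3(cn)\le\exp_2(\sqrt{\log N})=2^{o(N)}$.
A validator with the stated running time would therefore contradict ETH.

\smallskip\noindent(3)
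For a given vector $v$, the conditions for a triple expression in the proof of Lemma~\ref{lem:simple} split into at most $2^n$ integer programs.
Each has at most $n$ unknowns and $2^{O(n)}$ constraints.
Feasibility with $n$ unknowns is decidable in time $n^{O(n)}$ times a polynomial in the input length~\cite{Kan87}.
The refinement makes polynomially many such tests.
\qed

\end{document}
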